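# Optimal Tail Bounds via Sample-Wise Conditional $f$-Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-wise conditional $f$-information measures what a hypothesis reveals about one training example. The known bounds in terms of it control only the expected generalization error, and at a fixed data distribution nothing more is possible. We show that this obstruction disappears when the information is small under every data distribution. It then controls the tail of the generalization error of any algorithm, and we determine the optimal tail exponent for every $f$-divergence whose generator is finite at zero and strictly convex at one. The answer is governed by $\rho=t^2/(t^2+\sigma^2)$, where $t$ is the size of the error and $\sigma^2$ is the variance of the loss. If the posterior bias about an example's membership exceeds a small $\varepsilon$ by at most $\delta$ on average, then the worst-case probability of an error of size $t$ is about $\varepsilon^{1-\rho}\delta^{\rho}$. We also prove a sub-Gaussian bound, and show that vanishing sample-wise information is necessary and sufficient for generalization in probability over all distributions and bounded losses.

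## 1 Introduction

Information-theoretic bounds explain generalization by the dependence between a hypothesis and its training data [1, 2]. Two refinements have made them much tighter. The individual-sample technique [3] looks at one example at a time. The supersample setting [4] replaces an example by a bit that selects it from a pair. The two were combined in [5, 6] and applied to loss differences in [7]. Wang and Mao [8] then replaced mutual information (MI) by general $f$-information. They list the absence of a high-probability guarantee as a limitation of their framework.

This limitation has appeared unavoidable. Harutyunyan, Ver Steeg and Galstyan [9] construct an algorithm and a distribution for which the hypothesis is independent of each training example, although the generalization error is large with constant probability. Their example defeats every $f$-divergence at once. Positive results have therefore used more information. The second-moment bounds in [9] use pairs of examples or condition on the entire supersample, and the tail bounds in [10–13] measure dependence on the entire sample.

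We show that one example at a time is enough, provided the information is small under all data distributions. The algorithm is neither restricted nor modified. The idea is to run it on the empirical distribution of a random pool of about $n^2$ examples. Such a pool is large enough that the algorithm often sees no repeated example, and so behaves as it does on fresh data. It is also small enough that overfitting on $n$ examples visibly shifts the average loss over the pool. A gambler who observes this shift learns the sign of the generalization error and can bet profitably on membership.

Our contributions are these: 1) We give a betting inequality for random pools (cf. Lemma 3.1) and deduce a sample-wise bound on the squared generalization error (cf. Theorem 3.1); 2) We prove a finite-sample tail bound (cf. Theorem 3.2) and determine the exact worst-case tail exponent for general $f$-information (cf. Theorem 3.3), which is our main result; 3) We obtain a sub-Gaussian bound in which the order of the divergence acts as a sample size (cf. Theorem 3.4); 4) We show that individual information controls the information in groups of examples, and characterize distribution-free generalization (cf. Theorem 4.1 and Corollary 4.1); 5) We construct algorithms that match the bounds of Section 3 (cf. Theorem 5.1).

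## 2 Preliminaries

**Notation.** Spaces are standard Borel, functions are measurable and logarithms are natural. We write $\bar\Phi$ for the upper tail of the standard normal law, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The letter $C$ denotes a universal constant that may change between lines.

**Generalization Error.** An algorithm $\mathcal A$ is a Markov kernel from $\mathcal Z^n$ to $\mathcal W$. It is *symmetric* if it ignores the order of its input. Throughout, the loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ satisfies $|\ell(w,z)-\ell(w,z')|\le1$. For $S=(Z_i)_{i\le n}\sim\mu^n$ and $W\sim\mathcal A(S)$, let
$$\mathrm{gen}=L_\mu(W)-L_S(W),\qquad L_\mu(w)=\int\ell(w,z)\,d\mu(z),\qquad L_S(w)=\frac1n\sum_i\ell(w,Z_i).$$
We write $\mathbb P_\mu,\mathbb E_\mu$ for this experiment, and $\sigma_\mu^2(w)=\mathrm{Var}_{Z\sim\mu}\,\ell(w,Z)\le1/4$.

**Supersample Setting.** Given a distribution $\nu$, let $\widetilde Z\in\mathcal Z^{n\times2}$ have i.i.d. entries of law $\nu$ and rows $\widetilde Z_i=(\widetilde Z_{i,0},\widetilde Z_{i,1})$. Independent fair bits $U_i$ select the training sample $(\widetilde Z_{i,U_i})_i$. Put $\Delta L_i=\ell(W,\widetilde Z_{i,1})-\ell(W,\widetilde Z_{i,0})$. Then $G_i=(-1)^{U_i}\Delta L_i$ is the test loss minus the training loss in row $i$.

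**$f$-Divergence and $f$-Information.** Let $\phi:[0,\infty)\to\mathbb R$ be convex with $\phi(1)=0$. Define $\mathrm D_\phi(P\|Q)=\mathbb E_Q\,\phi(dP/dQ)$ and $I_\phi(X;Y)=\mathrm D_\phi(P_{X,Y}\|P_XP_Y)$. Conditional versions are defined by averaging. For any observation $O$, Bayes' rule gives
$$I_\phi(O;U_i)=\mathbb E\,\psi_\phi\big(\mathbb E[(-1)^{U_i}\mid O]\big),\qquad \psi_\phi(a)=\frac{\phi(1+a)+\phi(1-a)}2.\tag{1}$$
The function $\psi_\phi$ is even and convex, and $\psi_\phi(0)=0$. We call $\phi$ *nondegenerate* if $\psi_\phi>0$ on $(0,1]$.

For $\phi_\alpha(x)=|x-1|^\alpha$ with $\alpha\ge1$, we have $\psi_{\phi_\alpha}(a)=|a|^\alpha$. For KL we have $a^2/2\le\psi_\phi(a)\le a^2$. For the squared Hellinger and Jensen–Shannon divergences, $\psi_\phi(a)$ is also within constant factors of $a^2$.

The bit $U_i$ is independent of $W$, and it is also independent of $\widetilde Z_i$. Conditioning on either one therefore amounts to adding it to the observation, and data processing gives
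$$I_\phi(\Delta L_i;U_i)\le I_\phi(\Delta L_i;U_i\mid W)\le I_\phi(W;U_i\mid\widetilde Z_i).$$
For KL, the last term is at most the individual-sample MI $I(W;Z_i)$. We study
$$\mathsf I_\phi=\sup_\nu\frac1n\sum_iI_\phi(\Delta L_i;U_i\mid W),\qquad \mathsf J_\phi=\sup_\nu\frac1n\sum_iI_\phi(W;U_i\mid\widetilde Z_i).$$
Our tail bounds use the smaller quantity $\mathsf I_\phi$, and our counterexamples control the larger quantity $\mathsf J_\phi$.

For the hinge generator $\phi(x)=(|x-1|-\varepsilon)_+$, we denote these by $\mathsf I^{(\varepsilon)}$ and $\mathsf J^{(\varepsilon)}$. They measure by how much the posterior bias of $U_i$ exceeds $\varepsilon$ on average. Convexity gives $\psi_\phi(a)\ge|a|\psi_\phi(\varepsilon)/\varepsilon$ for $|a|\ge\varepsilon$. So whenever $\psi_\phi(\varepsilon)>0$,
$$\mathsf I^{(\varepsilon)}\le\varepsilon\,\mathsf I_\phi/\psi_\phi(\varepsilon),\tag{2}$$
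and likewise for $\mathsf J$. A bound for the hinge thus yields a bound for every nondegenerate $\phi$.

## 3 Tail Bounds via Conditional $f$-Information

All bounds in this section come from one construction. Fix $\mu$ and an integer $m\ge1$, and let $N=n+m$. Draw a *pool* $Y_1,\dots,Y_N$ i.i.d. from $\mu$, and let $\nu$ be its empirical distribution. Draw i.i.d. uniform indices $K_1,\dots,K_n\in[N]$, and train $W$ on $S=(Y_{K_i})_i$.

Let $R=n-|\{K_1,\dots,K_n\}|$ count the repetitions. Let $D$ consist of the drawn indices and the $R$ smallest undrawn ones, so that $|D|=n$. With $h_j=L_\mu(W)-\ell(W,Y_j)$, define
$$\Gamma=\frac1n\sum_{j\in D}h_j,\qquad \xi=\sum_{j\notin D}h_j,\qquad X=n\Gamma+\xi,\qquad \widehat\Gamma=L_\nu(W)-L_S(W).$$
Finally, let $\mathcal G$ be generated by $(K_i)_i$, $(Y_j)_{j\in D}$ and $W$.

**Lemma 3.1.** *In this construction, the following hold.*

*(i) Given $\mathcal G$, the variable $\xi$ is a sum of $m$ independent copies of $L_\mu(W)-\ell(W,Z)$ with $Z\sim\mu$. Moreover, $|\widehat\Gamma-\Gamma+X/N|\le R/n$.*

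*(ii) Given $R=0$, the pair $(W,\Gamma)$ has the law of $(W,\mathrm{gen})$ under $\mathbb P_\mu$. For $\lambda\ge0$,*
$$\mathbb ER\le\frac{n^2}{2N},\qquad \mathbb Ee^{\lambda R}\le\exp\Big(\frac{(e^\lambda-1)n^2}{2N}\Big),\qquad \mathbb P(R=0)\ge e^{-n^2/(2m)}.$$

*(iii) Suppose $\mathsf I^{(\varepsilon)}\le\delta$. If $F$ is a bounded function of $(W,X)$ and independent randomness, then*
$$\mathbb E[\widehat\Gamma F]\le\varepsilon\,\mathbb E|F|+\min\{\delta\|F\|_\infty,\ \sqrt\delta\,\|F\|_2\}.$$

The statistic $X$ is a noisy measurement of the generalization error. It also equals $N(L_\mu(W)-L_\nu(W))$, so once the pool is fixed it is a function of $W$ alone. This is why sample-wise information limits the profit of every stake $F$ in (iii). Three choices of stake give our three upper bounds.

### 3.1 Second-Moment Generalization Bound

**Theorem 3.1.** *For every algorithm and every $\mu$,*
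$$\mathbb E_\mu[\mathrm{gen}^2]\le3\,\mathsf I_{\phi_1}+\frac6n\le3\sqrt{2\,\mathsf I_{\mathrm{KL}}}+\frac6n.$$

*Proof.* Assume $n\ge2$ and take $N=n^2$. By Lemma 3.1(i), $\chi=\mathbb E[e^{\mathrm i\xi/n}\mid\mathcal G]$ is a function of $W$, and $|\chi|\ge\mathbb E[\cos(\xi/n)\mid\mathcal G]\ge7/8$. The stake $F=\mathrm{Im}(e^{\mathrm iX/n}/\chi)$ therefore satisfies $|F|\le8/7$ and $\mathbb E[F\mid\mathcal G]=\sin\Gamma$.

Also $\mathbb E|X|\le3n/2$ and $\mathbb ER\le1/2$. Lemma 3.1(iii) with $\varepsilon=0$ gives
$$\mathbb E[\Gamma\sin\Gamma]\le\mathbb E[\widehat\Gamma F]+\frac87\,\mathbb E\Big[\frac{|X|}N+\frac Rn\Big]\le\frac87\Big(\mathsf I_{\phi_1}+\frac2n\Big).$$
Since $|\Gamma|\le1$, we have $\Gamma\sin\Gamma\ge\frac56\Gamma^2$. Restricting to $\{R=0\}$, which has probability at least $1/2$, proves the first inequality. The second follows from (1) and Cauchy–Schwarz. ∎

This has the form of the second-moment bound in [9], with single examples in place of pairs. It shows that the counterexample of [9] must leak individual information under some other distribution. For classification there is also a converse.

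**Corollary 3.1.** *If $\mathcal A$ is symmetric and $\ell\in\{0,1\}$, then*
$$\mathsf I_{\phi_1}^2\le\sup_\mu\mathbb E_\mu[\mathrm{gen}^2]\le3\,\mathsf I_{\phi_1}+\frac6n.$$

### 3.2 Optimal Tail Bound for General $f$-Information

Define
$$\rho(t,\sigma)=\frac{t^2}{t^2+\sigma^2}.$$

**Theorem 3.2.** *There are universal constants $C_1,C_2$ with the following property. Suppose $\mathsf I^{(\varepsilon)}\le\delta$ with $0<\delta\le\varepsilon$, and put $\bar\varepsilon=\varepsilon+C_1\log^2(e/\delta)/n$. Let $t\in[2\bar\varepsilon,1]$, $\sigma\in(0,1/2]$ and $\rho=\rho(t-\bar\varepsilon,\sigma)$. Then, for every $\mu$,*
$$\mathbb P_\mu\big(|\mathrm{gen}|\ge t,\ \sigma_\mu(W)\le\sigma\big)\le\frac{C_2}{t^2}\;\bar\varepsilon^{\,1-\rho}\Big(\delta\sqrt{\log(e\bar\varepsilon/\delta)}\Big)^{\rho}.$$

For $\sigma=1/2$ the variance condition always holds. A smaller variance improves the exponent, much as a smaller second moment improves the oracle bounds of [8].

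*Proof Sketch of Theorem 3.2.* Let $c=n^2/N$ and $\tau=t/\sigma$. An error of size $t$ shifts $X$ by $\tau\sqrt c$ standard deviations. We bet only when $|X|$ exceeds $y$ standard deviations, where $\bar\Phi(y)\approx\delta/\varepsilon$. The shift makes this event more likely by a factor $e^{y\tau\sqrt c-\tau^2c/2}$, while avoiding repetitions costs a factor $e^{-c/2}$. The best pool size leaves a net factor $e^{\rho y^2/2}\approx(\varepsilon/\delta)^\rho$. The full argument is in Appendix B.3. ∎

We now optimize over $\varepsilon$ in (2). For $0<I\le\psi_\phi(1)$, let
$$B_\phi(I,\rho)=\inf\Big\{\varepsilon\Big(\frac I{\psi_\phi(\varepsilon)}\Big)^{\rho}:\ 0<\varepsilon\le1,\ \psi_\phi(\varepsilon)\ge I\Big\}.$$
Fix $t\in(0,1/2)$ and $\sigma\in(0,1/2]$. The worst tail compatible with information $I$ is
$$T_\phi(I)=\limsup_{n\to\infty}\ \sup\ \mathbb P_\mu\big(|\mathrm{gen}|\ge t,\ \sigma_\mu(W)\le\sigma\big).$$
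The supremum is over all spaces, losses, distributions $\mu$ and algorithms with $\mathsf I_\phi\le I$.

**Theorem 3.3.** *For every nondegenerate $\phi$, as $I\to0$,*
$$T_\phi(I)=B_\phi\big(I,\rho(t,\sigma)\big)^{1+o(1)}.$$
*The same holds under the constraint $\mathsf J_\phi\le I$. In particular,*
$$T_{\phi_\alpha}(I)=I^{\max\left\{\frac1\alpha,\ \frac{t^2}{t^2+\sigma^2}\right\}+o(1)}.$$

The KL, $\chi^2$, squared Hellinger and Jensen–Shannon informations all have the exponent of the case $\alpha=2$.

The theorem also identifies the role of the order $\alpha$ in the family $\phi_\alpha$ used in [8]. The expected error is at most $\eta=\mathsf I_{\phi_\alpha}^{1/\alpha}$, and in this scale the optimal tail is $\eta^{\max\{1,\alpha\rho\}+o(1)}$. So there is a phase transition: raising the order does not improve the exponent until $\alpha=1+\sigma^2/t^2$, and improves it linearly afterwards.

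### 3.3 Sub-Gaussian Generalization Bound

Theorem 3.2 is useful while $\log(1/\delta)$ is below order $\sqrt n$. An exponential stake covers every $\delta$, at the price of a constant in the exponent.

**Theorem 3.4.** *Suppose $\mathsf I^{(\varepsilon)}\le\delta<1$, and let $n_\delta=\min\{n,\log(1/\delta)\}$. For every $\mu$ and $u>0$,*
$$\mathbb P_\mu(|\mathrm{gen}|\ge2\varepsilon+u)\le4e^{-n_\delta u^2/13}.$$
*Consequently, for every $\alpha\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$|\mathrm{gen}|\le2e\,\mathsf I_{\phi_\alpha}^{1/\alpha}+\sqrt{\frac{13\log(4/\beta)}{\min\{\alpha,n\}}}.$$

Thus a bound on sample-wise information of order $\alpha$ gives the confidence of a test set of size about $\min\{\alpha,n\}$.

**Comparison with Differential Privacy.** A $(\log\frac{1+\varepsilon}{1-\varepsilon},\delta)$-differentially private algorithm has $\mathsf J^{(\varepsilon)}\le\delta$. Privacy protects against an observer who knows all the other training examples, whereas our observer knows none of them. Under privacy, the failure probability for large $n$ is linear in $\delta$ [14, 15]. Theorems 3.2 and 5.1 show that the price of the weaker assumption is to replace $\delta$ by about $\varepsilon^{1-\rho}\delta^\rho$.

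## 4 Extension to Groups of Examples

At a fixed distribution, a hypothesis can be independent of each example and still depend strongly on pairs. The pool construction rules this out in the distribution-free setting. For a symmetric algorithm, let
$$\eta_k=\sup_\nu\mathrm{TV}\big(P_{W,Z_1,\dots,Z_k},\ P_W\otimes\nu^k\big),\qquad S\sim\nu^n.$$

**Theorem 4.1.** *For every symmetric algorithm with $n\ge2$,*
$$\eta_1\le\mathsf J_{\phi_1}\le2\eta_1\qquad\text{and}\qquad\eta_2\le C\big(\eta_1^{1/3}+1/n\big).$$

Iterating this inequality and applying Theorem 3.1 gives a characterization.

**Corollary 4.1.** *Let $\phi$ be nondegenerate. For any sequence of symmetric algorithms with $n\to\infty$, the following are equivalent.*

1. *$\mathsf J_\phi\to0$.*
2. *$\mathbb E_\mu[\mathrm{gen}]\to0$, uniformly over $\mu$ and losses in $[0,1]$.*
3. *$\mathrm{gen}\to0$ in probability, uniformly over $\mu$ and losses in $[0,1]$.*
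4. *$\eta_k\to0$ for every fixed $k$.*

Condition 3 is a form of the robust generalization of [16]. Conditions 2 and 3 are equivalent even without symmetry, because shuffling the input does not change the law of $\mathrm{gen}$.

## 5 Tightness Results

The following algorithms usually output noise. With probability about $p$, and only if the examples they use contain no repetition, they bias that noise on the training examples.

**Theorem 5.1.** *Let $n\ge1$ and $t,\sigma,p\in(0,1/2]$, and put $\alpha=1/\rho(t,\sigma)$. There are finite spaces, a loss in $[0,1]$, a symmetric algorithm and a distribution $\mu$ such that*
$$\mathsf J_{\phi_\alpha}\le(7p)^\alpha\qquad\text{and}\qquad\mathbb P_\mu\Big(|\mathrm{gen}|\ge t-\frac2{\sqrt n},\ \sigma_\mu(W)\le\sigma\Big)\ge\frac p{10}.$$
*If $t\le\sigma$, we can also ensure that $\mathsf J_{\phi_2}\le18p^2(t/\sigma)^4$, and that $I_\phi(\Delta L_i;U_i)=0$ for all $\phi$, $i$ and $\nu$.*

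**The Tail Exponent.** Take $p=\varepsilon^{1-\rho}\delta^\rho/7$ with $\rho=\rho(t,\sigma)$. By (2), $\mathsf J^{(\varepsilon)}\le\delta$, while the tail is at least $\varepsilon^{1-\rho}\delta^\rho/70$. This matches Theorem 3.2 up to the factor $t^{-2}$, the logarithm, and the corrections $\bar\varepsilon$ and $2/\sqrt n$. For $\sigma=1/2$, the tail is at least $\varepsilon\delta^{4t^2}/70$. So the order $\log(1/\delta)$ of the sample size in Theorem 3.4 is optimal.

**The Typical Error.** For $\sigma=1/2$, we get $\mathsf J_{\phi_1}\le17pt^2$. Hence the tail $O(\mathsf I_{\phi_1}/t^2)$ from Theorem 3.1 is attained for all $t\in[4/\sqrt n,1/2]$. Taking $p=1/2$ shows that, with constant probability, the error can be of order $\mathsf J_{\mathrm{KL}}^{1/4}$.

**Conditioning on the Hypothesis.** The last assertion of Theorem 5.1 shows that the conditioning on $W$ in $\mathsf I_\phi$ cannot be removed.

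## 6 Other Related Works and Limitations

Yeom et al. [17] relate membership inference to the expected generalization error. Ligett and Shenfeld [18] use the posterior of a single example to characterize adaptive generalization, for mechanisms whose answers are accurate on the sample. The posterior argument of Jung et al. [15] also uses sample accuracy. Such answers reveal the sign of the error. We make no accuracy assumption and recover the sign from the pool. The other limitation raised in [8], the tradeoff between accuracy and information [19], was extended to loss differences by Yueksel [20]. Our results do not evade that tradeoff.

Several of our ingredients are borrowed. The gambling interpretation comes from [8]. Randomizing the distribution to expose membership is the idea behind fingerprinting [21]. Resampling from an empirical distribution at the birthday scale appears in [22]. Our lower bound adopts from [9] the device of outputting noise on samples with repetitions.

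Our bounds need information at distributions other than $\mu$, as [9] shows they must. The proofs in Section 3 use only its average over random pools drawn from $\mu$, so restrictions such as realizability are preserved. Theorem 3.3 determines the exponent but not the leading constant, and we do not claim that the power $1/3$ in Theorem 4.1 is optimal. Unbounded loss differences are not covered.

## Appendix A Technical Lemmas

We use three standard facts. For a centered variable in an interval of length one, the cumulant generating function has second derivative at most $1/4$. On $[0,\infty)$, the function $e^{a^2/2}\bar\Phi(a)$ decreases and lies between $1/(C(1+a))$ and $1/2$. A Poisson variable with integer mean $n$ has median $n$.

**Lemma A.1** (Cramér's moderate deviation theorem [23, 24]). *There is a universal $c_0>0$ with the following property. Let $\xi$ be a sum of i.i.d. centered variables bounded by $2$ in absolute value, with $\mathrm{Var}\,\xi=s^2$. If $a\ge0$ and $1+a^3\le c_0s$, then $\frac12\bar\Phi(a)\le\mathbb P(\xi\ge as)\le2\bar\Phi(a)$.*

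**Lemma A.2** (Two-point inequality [25]). *For a uniform sign $\gamma$, real $a,b$ and $\alpha\ge2$, we have $\|a+b\gamma\|_\alpha^2\le a^2+(\alpha-1)b^2$.*

**Lemma A.3.** *Let $\tau>0$ and $\alpha=1+\tau^{-2}$. If $\tau\le1$, let $V$ be uniform on $\{1-\tau,1+\tau\}$. If $\tau>1$, let $V\in\{0,1+\tau^2\}$ have mean one. Then $\mathrm{Var}\,V=\tau^2$, $\|V\|_\alpha\le2$, and $\|1+\lambda V\|_\alpha\le e^\lambda$ for all $\lambda\ge0$.*

*Proof.* The variance is immediate. If $\tau\le1$, then $V\le2$, and Lemma A.2 gives $\|1+\lambda V\|_\alpha^2\le(1+\lambda)^2+\lambda^2\le e^{2\lambda}$.

If $\tau>1$, then $\mathbb EV^\alpha=(1+\tau^2)^{1/\tau^2}\le2$. Here $1<\alpha<2$, so $(1+x)^\alpha\le1+\alpha x+\alpha(\alpha-1)x^2/2$ for $x\ge0$. Since $(\alpha-1)\mathbb EV^2=\alpha$,
$$\mathbb E(1+\lambda V)^\alpha\le1+\alpha\lambda+\alpha^2\lambda^2/2\le e^{\alpha\lambda}.\qquad∎$$

## Appendix B Omitted Proofs in Section 3

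### B.1 Proof of Lemma 3.1

(i) The set $D$ is determined by the indices, and $W$ uses only pool points in $D$. So the other $m$ points are i.i.d. from $\mu$ given $\mathcal G$. Next, $\widehat\Gamma=\frac1n\sum_ih_{K_i}-X/N$. The sum $\sum_ih_{K_i}$ becomes $\sum_{j\in D}h_j$ after replacing $R$ terms, and each replacement changes it by at most one.

(ii) Given distinct indices, $S\sim\mu^n$ and $\Gamma=L_\mu(W)-L_S(W)$. Given the earlier indices, $K_i$ is a repetition with probability at most $(i-1)/N$. This proves both moment bounds. Finally,
$$\mathbb P(R=0)=\prod_{i<n}(1-i/N)\ge\prod_{i<n}e^{-i/(N-i)}\ge e^{-n^2/(2m)}.$$

(iii) Condition on the pool and on the extra randomness in $F$. Then $S\sim\nu^n$, and $F$ is a function of $W$. Realize $S$ through a supersample from $\nu$, and let $M_i=\mathbb E[(-1)^{U_i}\mid W,\Delta L_i]$. The unselected entries are independent of $W$, so
$$\mathbb E[\widehat\Gamma F]=\frac1n\sum_i\mathbb E[G_iF]=\frac1n\sum_i\mathbb E[M_i\Delta L_iF]\le\varepsilon\,\mathbb E|F|+\frac1n\sum_i\mathbb E\big[(|M_i|-\varepsilon)_+|F|\big].$$
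The variables $(|M_i|-\varepsilon)_+$ lie in $[0,1]$, and their means average to at most $\delta$. So the last term is at most $\delta\|F\|_\infty$, and by Cauchy–Schwarz it is at most $(\delta\,\mathbb EF^2)^{1/2}$. Remove the conditioning, using Jensen's inequality for the square root. ∎

### B.2 Proof of Corollary 3.1

Given $W$, the two conditional laws of $\Delta L_i$ are those of $G_i$ and $-G_i$. As $G_i\in\{0,\pm1\}$, their total variation distance is $|\mathbb E[G_i\mid W]|$. By symmetry this equals $|\mathbb E_\nu[\mathrm{gen}\mid W]|$. Hence
$$I_{\phi_1}(\Delta L_i;U_i\mid W)=\mathbb E_\nu\big|\mathbb E_\nu[\mathrm{gen}\mid W]\big|\le(\mathbb E_\nu[\mathrm{gen}^2])^{1/2}.$$
The other inequality is Theorem 3.1. ∎

### B.3 Proof of Theorem 3.2

Take $C_1=\max\{7,36/c_0\}$. Write $\Lambda=\log(e/\delta)\ge1$ and $t'=t-\bar\varepsilon\ge\max\{t/2,\bar\varepsilon\}$. Define $y\ge0$ by $\bar\Phi(y)=\delta/(2\bar\varepsilon)$. The Gaussian estimates of Appendix A give
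$$y^2\le2\log(\bar\varepsilon/\delta)\le2\Lambda,\qquad e^{-y^2/2}\le C\,\frac\delta{\bar\varepsilon}\sqrt{\log(e\bar\varepsilon/\delta)}.$$
It therefore suffices to bound the probability by $C\bar\varepsilon t^{-2}e^{-\rho y^2/2}$.

If $\rho y^2\le6$, this follows from Theorem 3.1 and Markov's inequality, because $\mathsf I_{\phi_1}\le\varepsilon+\delta\le2\varepsilon$. Assume from now on that $\rho y^2>6$, so that $y>2$.

**Pool size.** Set
$$b=\rho y/t',\qquad s=n/b,\qquad m=\lfloor s^2/\sigma^2\rfloor,\qquad x=y+b\bar\varepsilon\le2y.$$
Since $nt'\ge C_1\Lambda^2$, we have $s\ge C_1y^3/4$. Thus $1+x^3\le c_0s$ and $m\ge y^2$. Also $b^2\sigma^2=\rho(1-\rho)y^2$, which gives
$$n^2/m\le b^2\sigma^2(1+1/m)\le\rho(1-\rho)y^2+1\le2\Lambda.\tag{3}$$

**Replacing $\widehat\Gamma$ by $\Gamma$.** Lemma 3.1(ii) with $\lambda=1$ and (3) give $\mathbb P(R\ge3\Lambda)\le\delta$. Hoeffding's inequality gives $\mathbb P(|\xi|\ge\sqrt{m\Lambda})\le\delta$. Outside these two events,
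$$|\widehat\Gamma-\Gamma|\le\frac Rn+\frac{n+|\xi|}N\le\frac{7\Lambda}n\le\bar\varepsilon-\varepsilon.$$
We always have $|\widehat\Gamma-\Gamma|\le2$. So every stake allowed in Lemma 3.1(iii) satisfies
$$\mathbb E[\Gamma F]\le\bar\varepsilon\,\mathbb E|F|+5\delta\|F\|_\infty.\tag{4}$$

**The stake.** Let $\mathcal V=\{\sigma_\mu(W)\le\sigma\}$, and set $F=0$ outside $\mathcal V$. On $\mathcal V$, take independent uniform signs $\gamma_1,\dots,\gamma_m$ and put
$$\zeta=\sqrt{s^2/m-\sigma_\mu^2(W)}\ \sum_j\gamma_j.$$
Note that $\sigma^2\le s^2/m\le1/2$. Given $\mathcal G$, the variable $\xi+\zeta$ is a sum of $m$ i.i.d. centered variables bounded by $2$, and it has variance $s^2$. The tails $P_\pm(a)=\mathbb P(\pm(\xi+\zeta)\ge as\mid\mathcal G)$ are functions of $W$. By Lemma A.1,
$$\tfrac12\bar\Phi(a)\le P_\pm(a)\le2\bar\Phi(a)\qquad(0\le a\le x).\tag{5}$$
On $\mathcal V$, define
$$F=\frac{\mathbf 1\{X+\zeta\ge xs\}}{P_+(x)}-\frac{\mathbf 1\{X+\zeta\le-xs\}}{P_-(x)}.$$
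Then $\|F\|_\infty\le2/\bar\Phi(x)$. The conditional mean $\bar F=\mathbb E[F\mid\mathcal G]$ vanishes outside $\mathcal V$, and on $\mathcal V$ it is
$$\bar F=\frac{P_+(x-b\Gamma)}{P_+(x)}-\frac{P_-(x+b\Gamma)}{P_-(x)}.$$
For $\Gamma\ge0$ the first ratio is at least one and the second is at most one. For $\Gamma\le0$ the roles are reversed. Hence $\Gamma\bar F=|\Gamma||\bar F|$ and $\mathbb E[|F|\mid\mathcal G]\le|\bar F|+2$. By (4),
$$\mathbb E\big[(|\Gamma|-\bar\varepsilon)|\bar F|\big]\le2\bar\varepsilon+10\delta/\bar\Phi(x).\tag{6}$$

**Conclusion.** Since $e^{a^2/2}\bar\Phi(a)$ decreases,
$$\bar\Phi((1-\rho)y)/\bar\Phi(y)\ge e^{\rho(2-\rho)y^2/2}>8.\tag{7}$$
We have $x-b\bar\varepsilon=y$ and $x-bt=(1-\rho)y$. If $|\Gamma|\le\bar\varepsilon$, then (5) gives $|\bar F|\le4\bar\Phi(y)/\bar\Phi(x)$. On $\mathcal V\cap\{|\Gamma|\ge t\}$, (5) and (7) give
$$|\bar F|\ge\frac{\bar\Phi((1-\rho)y)}{4\bar\Phi(x)}-1\ge\frac{\bar\Phi((1-\rho)y)}{8\bar\Phi(x)}.$$
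Insert these two estimates in (6) and multiply by $\bar\Phi(x)$. Using $\bar\Phi(x)\le\bar\Phi(y)$ and $\delta=2\bar\varepsilon\bar\Phi(y)$, we obtain
$$\frac{t'}8\,\bar\Phi((1-\rho)y)\;\mathbb P(|\Gamma|\ge t,\ \mathcal V)\le26\,\bar\varepsilon\,\bar\Phi(y).$$
Finally, restrict to $\{R=0\}$ and apply Lemma 3.1(ii), (3) and (7):
$$\mathbb P_\mu(|\mathrm{gen}|\ge t,\ \sigma_\mu(W)\le\sigma)\le\frac{C\bar\varepsilon}t\,e^{\rho(1-\rho)y^2/2-\rho(2-\rho)y^2/2}=\frac{C\bar\varepsilon}t\,e^{-\rho y^2/2}.\qquad∎$$

### B.4 Proof of Theorem 3.3

Write $\psi=\psi_\phi$, $\rho=\rho(t,\sigma)$ and $B(r)=B_\phi(I,r)$. Call $\varepsilon\in(0,1]$ *feasible* if $\psi(\varepsilon)\ge I$. Feasible values are at least $I/\psi(1)$, so $0<B(r)\le(I/\psi(1))^r\to0$. For $0<r\le r'$, the definition gives
$$B(r)^{r'/r}\le B(r')\le B(r).\tag{8}$$

**Upper bound.** Fix $0<\rho_1<\rho$, and choose $\varepsilon_0\in(0,t/2)$ with $\rho_0=\rho(t-\varepsilon_0,\sigma)>\rho_1$. Let $\varepsilon\le\varepsilon_0$ be feasible, and put $v=I/\psi(\varepsilon)\le1$. By (2), Theorem 3.2 applies with $\delta=\varepsilon v$. Since $v\sqrt{\log(e/v)}\le1$, letting $n\to\infty$ gives
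$$T_\phi(I)\le C_2t^{-2}\varepsilon\big(v\sqrt{\log(e/v)}\big)^{\rho_0}=O(\varepsilon v^{\rho_1}).$$
The implied constant does not depend on $I$ or $\varepsilon$.

For small $I$, the value $\varepsilon_0$ is feasible. Replacing any $\varepsilon>\varepsilon_0$ by $\varepsilon_0$ increases $\varepsilon(I/\psi(\varepsilon))^{\rho_1}$ by a factor of at most $\psi(1)/\psi(\varepsilon_0)$. By (8), therefore, $T_\phi(I)=O(B(\rho_1))=O(B(\rho)^{\rho_1/\rho})$.

**Lower bound.** Fix $t_2\in(t,1/2]$, and put $\rho_2=\rho(t_2,\sigma)$ and $\alpha=1/\rho_2$. Considering separately whether $|a|$ is feasible shows that
$$\psi(a)\le I+I\big(|a|/B(\rho_2)\big)^\alpha\qquad(|a|\le1).$$
Apply Theorem 5.1 with $t_2$ and $p=B(\rho_2)/7$. By (1), that algorithm has $\mathsf J_\phi\le2I$.

With probability $1/2$, replace its output by a new symbol whose loss is zero. This halves both the information and the tail probability. For large $n$ we have $t_2-2/\sqrt n\ge t$, so
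$$T_\phi(I)\ge B(\rho_2)/140\ge B(\rho)^{\rho_2/\rho}/140,$$
even under the constraint $\mathsf J_\phi\le I$.

Let $I\to0$, and then let $\rho_1\uparrow\rho$ and $t_2\downarrow t$. This proves the general formula. For $\phi_\alpha$, we have $B(\rho)=\inf_{I^{1/\alpha}\le\varepsilon\le1}\varepsilon^{1-\alpha\rho}I^\rho=\min\{I^{1/\alpha},I^\rho\}$. ∎

### B.5 Proof of Theorem 3.4

Write $k=n_\delta$. We may assume $u\le1$ and $ku^2\ge18$, since the bound is otherwise trivial. Set
$$\theta=ku/8,\qquad\lambda=\theta/n\le u/8,\qquad c=ku^2/32,\qquad m=\lceil n^2/c\rceil.$$
Then $n\le m\le2n^2/c$, so $A=m/N\in[1/2,1]$.

Use the stake $F=e^{\lambda X}/\mathbb E[e^{\lambda\xi}\mid\mathcal G]$, whose denominator is a function of $W$ and is at least one. The bound on cumulant generating functions in Appendix A gives
$$\mathbb E[F\mid\mathcal G]=e^{\theta\Gamma},\qquad\mathbb E[\xi F\mid\mathcal G]\le\frac{m\lambda}4e^{\theta\Gamma},\qquad\|F\|_2\le e^{\theta+m\lambda^2/4}\le e^{3k/8}.$$
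As $\delta\le e^{-k}$, we get $\sqrt\delta\|F\|_2\le e^{-k/8}\le1/\theta$.

Lemma 3.1(i) gives $\widehat\Gamma\ge A\Gamma-\xi/N-R/n$. With $a=\varepsilon+\lambda/4+R/n$, Lemma 3.1(iii) then yields
$$\mathbb E\big[\theta(A\Gamma-a)e^{\theta\Gamma}\big]\le1.$$
Minimizing over $\Gamma$ shows that the integrand is always at least $-Ae^{\theta a/A-1}\ge-e^{2\theta a}$. On the event $\{R=0,\ \Gamma\ge2\varepsilon+u\}$, we have $\theta(A\Gamma-a)\ge15\theta u/32\ge1$. Using Lemma 3.1(ii) to bound $\mathbb Ee^{2\lambda R}\le e^{c/2}$, we find
$$e^{2\theta\varepsilon+ku^2/8}\,\mathbb P(R=0,\ \Gamma\ge2\varepsilon+u)\le1+\mathbb Ee^{2\theta a}\le2e^{2\theta\varepsilon+ku^2/128+c/2}.$$
Dividing by $\mathbb P(R=0)\ge e^{-c/2}$ gives $\mathbb P_\mu(\mathrm{gen}\ge2\varepsilon+u)\le2e^{-11ku^2/128}$. The loss $-\ell$ has the same information, which gives the other tail.

For the second statement, take $\varepsilon=e\,\mathsf I_{\phi_\alpha}^{1/\alpha}$. Then $\mathsf I^{(\varepsilon)}\le e^{-\alpha}$. This follows from (2) if $0<\varepsilon\le1$, and otherwise $\mathsf I^{(\varepsilon)}=0$. ∎

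## Appendix C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

For a fresh example $Z'\sim\nu$, (1) gives $I_{\phi_1}(W;U_1\mid\widetilde Z_1)=\mathrm{TV}(P_{W,Z_1,Z'},P_{W,Z',Z_1})$. Dropping the last coordinate gives $\eta_1\le\mathsf J_{\phi_1}$. Comparing both laws with $P_W\otimes\nu^2$ gives $\mathsf J_{\phi_1}\le2\eta_1$.

Now fix $\mu$ and $f:\mathcal W\times\mathcal Z^2\to[0,1]$. Let $f_1,f_2,f_0$ be the $\mu$-averages of $f$ over the second example, the first example, and both. Then $g=f-f_1-f_2+f_0$ satisfies $|g|\le2$ and has $\mu$-mean zero in each example. With $\bar g=\mathbb E_\mu g(W,Z_1,Z_2)$,
$$|\mathbb E_\mu f(W,Z_1,Z_2)-\mathbb E_\mu f_0(W)|\le|\bar g|+2\eta_1.$$
It remains to bound $\bar g$.

Take a pool of size $N=\lceil n^2/c\rceil$ with $c\in(0,1]$. Let $D_0$ be the set of drawn indices. Put $Z_1=Y_{K_1}$, and $Z'=Y_{K'}$ for a fresh uniform index $K'$. Define
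$$q(w,z)=\frac1n\sum_{j\le N}g(w,z,Y_j).$$
Condition on the indices, on $W$, and on the pool points in $D_0\cup\{K'\}$. In each of $q(W,Z_1)$ and $q(W,Z')$, the remaining terms are then independent and centered. So both variables have second moment at most $C/c$.

Only terms with $j\in D_0$ contribute to $\mathbb Eq(W,Z_1)$. Given $R=0$, symmetry shows that they contribute $\bar g+O(1/n)$. Otherwise they contribute at most $2$ in absolute value, and $\mathbb P(R>0)\le c/2$. Hence $\mathbb Eq(W,Z_1)=\bar g+O(c+1/n)$.

If $K'\notin D_0$, only the term $j=K'$ contributes to the mean of $q(W,Z')$. The event $K'\in D_0$ has probability at most $1/n$, and on it the conditional mean is at most $2$ in absolute value. Hence $\mathbb Eq(W,Z')=O(1/n)$.

Clip $q$ to $[-B,B]$, which changes each mean by at most $C/(cB)$. Given the pool, the clipped $q$ is a fixed function of $(w,z)$, so its two means differ by at most $2B\eta_1$. Therefore
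$$|\bar g|\le C\Big(B\eta_1+\frac1{cB}+c+\frac1n\Big).$$
Take $B=c^{-2}$ and $c=\eta_1^{1/3}$, or let $c\to0$ if $\eta_1=0$. ∎

### C.2 Proof of Corollary 4.1

For a posterior bias $M$, convexity gives $\psi_\phi(\mathbb E|M|)\le\mathbb E\psi_\phi(M)\le\psi_\phi(1)\mathbb E|M|$. So condition 1 is equivalent to $\mathsf J_{\phi_1}\to0$, and hence to $\eta_1\to0$. By symmetry, $\eta_1=\sup_{\mu,\ell}|\mathbb E_\mu[\mathrm{gen}]|$, so this is condition 2. Theorem 3.1 shows that 1 implies 3. Each of 3 and 4 clearly implies 2.

It remains to show that $\eta_1\to0$ implies $\eta_k\to0$. Let $\mathcal A^+$ output $(W,Z_J)$ for an independent uniform index $J$. This algorithm is symmetric, and we denote its parameters by $\eta_k^+$. Since $\mathbb P(J\le k)=k/n$, symmetry and the triangle inequality give
$$\eta_1^+\le\eta_2+\eta_1+\frac1n,\qquad\eta_{k+1}\le\eta_k^++\eta_1+\frac kn.$$
By Theorem 4.1, $\eta_1\to0$ implies $\eta_1^+\to0$. The claim follows by induction on $k$, applied to all sequences of symmetric algorithms at once. ∎

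## Appendix D Omitted Proof in Section 5

**Construction.** Let $\tau=t/\sigma$, so that $\alpha=1+\tau^{-2}$, and take $V$ from Lemma A.3. Let $\mathcal Z$ be a large finite set. A hypothesis is a vector $w=(w_z)_{z\in\mathcal Z}$ with entries in the support of $V$. Let $Q$ be the law of i.i.d. copies of $V$, and define
$$\ell(w,z)=\frac\sigma\tau(\max V-w_z).$$
The largest loss is $2\sigma\le1$ if $\tau\le1$, and $t+\sigma^2/t\le1$ if $\tau>1$.

The algorithm draws $k\sim\mathrm{Poisson}(n)$. If $k\le n$, it picks a uniform subset $T\subseteq[n]$ of size $k$. Let $\mathcal E$ be the event that $k\le n$ and the examples $(Z_j)_{j\in T}$ are distinct. On $\mathcal E$, with probability $p$, the algorithm draws $W$ from the density $\prod_{j\in T}w_{Z_j}$ with respect to $Q$. In all other cases it draws $W\sim Q$.

**Information.** Fix any $\nu$ on $\mathcal Z$. Given $Z_i=z$, the density of $W$ with respect to $Q$ is
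$$r_z=1-p\,\mathbb P(\mathcal E\mid Z_i=z)+pH_z\ge\frac12,\qquad H_z(w)=\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{j\in T}w_{Z_j}\ \Big|\ Z_i=z\Big].$$
Let $\pi_y=e^{-n\nu(y)}(1+n\nu(y)w_y)$. For i.i.d. $Z'_j\sim\nu$, summing over the possible sets of distinct examples gives
$$\sum_{k\ge0}\frac{e^{-n}n^k}{k!}\,\mathbb E\Big[\mathbf 1\{Z'_1,\dots,Z'_k\text{ distinct}\}\prod_{j\le k}w_{Z'_j}\Big]=\prod_{y\in\mathcal Z}\pi_y.$$
All terms are nonnegative, so the case $i\notin T$ contributes at most $\prod_y\pi_y$ to $H_z$. The case $i\in T$ has weight $\frac kn\cdot\frac{e^{-n}n^k}{k!}=\frac{e^{-n}n^{k-1}}{(k-1)!}$, and the other $k-1$ examples must avoid $z$. Thus
$$0\le H_z\le\prod_y\pi_y+w_z\prod_{y\ne z}\pi_y.$$
The factors in each product are independent under $Q$. Lemma A.3 gives $\|\pi_y\|_\alpha\le1$ and $\|w_z\|_\alpha\le2$, so
$$\|H_z\|_{L^\alpha(Q)}\le3.\tag{9}$$
Hence $\|r_z-r_{z'}\|_\alpha\le7p$.

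Given $\widetilde Z_i=(z,z')$, the hypothesis has density $(r_z+r_{z'})/2$, and the posterior bias is $M=(r_z-r_{z'})/(r_z+r_{z'})$. Since $r_z+r_{z'}\ge1$,
$$\mathbb E\big[|M|^\alpha\mid\widetilde Z_i=(z,z')\big]\le\tfrac12\|r_z-r_{z'}\|_\alpha^\alpha.\tag{10}$$
By (1), $\mathsf J_{\phi_\alpha}\le(7p)^\alpha$.

**Generalization error.** Let $\mu$ be uniform and let $|\mathcal Z|\to\infty$ with $n$ fixed. The sample is then distinct with probability tending to one. By the Poisson median and Cantelli's inequality, $n-2\sqrt n\le k\le n$ with probability at least $1/2-1/5=3/10$.

Condition on such a sample, such a $k$, the set $T$, and the use of the biased density. The variables $W_{Z_j}$ are independent, with mean $1+\tau^2$ for $j\in T$ and mean one otherwise. So
$$\Sigma=\frac\sigma\tau\sum_{j\le n}(W_{Z_j}-1)$$
has mean $kt\ge nt-\sqrt n$ and variance at most $n/4$. By Cantelli's inequality, $\Sigma\ge nt-2\sqrt n$ with probability at least $4/5$.

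Condition further on the values $W_{Z_j}$. By the central limit theorem, the average of $W_z$ over $\mathcal Z$ is at most one with probability tending to $1/2$. On that event, $\mathrm{gen}\ge\Sigma/n$.

On the same event, $\sigma_\mu(W)\le\sigma$. For $\tau\le1$, this holds because the loss has range $2\sigma$. For $\tau>1$, it holds because the fraction of nonzero entries of $W$ is at most $\mathbb P(V>0)<1/2$.

The product of the probabilities tends to at least $p\cdot\frac3{10}\cdot\frac45\cdot\frac12>p/10$. So a sufficiently large finite $\mathcal Z$ proves the tail bound.

**The case $t\le\sigma$.** With probability $1/2$, replace the output $w$ by $(2-w_z)_z$. This changes the loss to $2\sigma-\ell$, so it preserves $|\mathrm{gen}|$ and $\sigma_\mu(W)$. By data processing, it does not increase $\mathsf J_{\phi_\alpha}$. It also makes the law of $G_i$ symmetric under every $\nu$, so $\Delta L_i$ is independent of $U_i$.

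Write $w_y=1+\tau\gamma_y$, where the $\gamma_y$ are uniform signs under $Q$. Then
$$H_z=\sum_{A\subseteq\mathcal Z}c_A\tau^{|A|}\prod_{y\in A}\gamma_y,\qquad c_A=\mathbb P\big(\mathcal E,\ A\subseteq\{Z_j:j\in T\}\mid Z_i=z\big).$$
The coefficients $c_A$ do not depend on $\tau$. So (9) at $\tau=1$ and Parseval's identity give $\sum_Ac_A^2\le9$.

The random reflection removes the terms of odd degree from $r_z$. The new density is still at least $1/2$, and it lies within $3p\tau^2$ of $1$ in $L^2(Q)$. The calculation (10), with exponent $2$, now gives $\mathsf J_{\phi_2}\le18p^2\tau^4$. ∎
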